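\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Best Attainable Rates in Regression with Multiple Functional Predictors under Regular and Nonregular Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Zhang, Mizera, Jiang and Kong (2017) give the squared-error rate $n^{-2d/(2d+1)}$ for a wavelet composite quantile estimator of $d$-smooth slopes. We determine how far this can be improved by any estimator and any bounded design of the curves. We allow $m$ predictors, of which $s$ are active, and i.i.d.\ errors from any law satisfying the Cs\"org\H{o}--R\'ev\'esz condition. The law enters the rate through one explicit integral. For fixed $m$ and the error densities assumed by Yu et al., the best rate is $n^{-2d/(d+1)}$ when the Gram operator is bounded and $n^{-4d/(2d+3)}$ when the curves are bounded in $L^2$. With bounded curves chosen in advance, fixed quantile levels and nonrandom tuning, their estimator cannot beat $n^{-d/(d+1)}$. Our lower bounds also cover sequential designs. With designed curves, they are attained up to constants by weighted composite quantile regression at levels reaching into the tails. Two of the three upper bounds require the optimal resolution to be at least $\log m$. The third, for sequentially chosen bounded curves, holds for all $n$, $m$ and $s$.
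\end{abstract}

\noindent{\it Keywords:} Composite quantile regression; Minimax lower bound; Nonregular errors; Sequential design; Sparse group lasso; Wavelets

\section{Introduction}

Many studies relate a scalar outcome to several curves recorded on each subject. The linear model for such data is
\begin{equation}\label{model}
y_i=\sum_{l=1}^m\int_0^1x_{il}(t)\beta_l(t)\,dt+\eps_i=\langle x_i,\beta\rangle+\eps_i,\qquad i=1,\dots,n.
\end{equation}
The errors are i.i.d.\ with distribution function $F$ and density $f$. We do not center them, so the intercept is part of $F$. Minimax rates are known for functional quantile regression at central levels (Kato, 2012) and for least squares prediction with many functional predictors (Guo et al., 2023).

Yu et al.\ (2017) expand each slope in $N$ wavelets and minimize the composite quantile loss of Zou and Yuan (2008) under a sparse group lasso penalty. Their bound on the squared error is $O_p(N/n)+o_p(N^{-2d})$, which balances at $n^{-2d/(2d+1)}$. Two features of their conditions decide how far it can be improved.

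The first concerns the design. Their Condition (A2) bounds the eigenvalues of the Gram matrix from both sides, and (A3) bounds the norm of each design row. Taking the trace shows that the two cannot hold together as $N\to\infty$, so we study them separately. In the normalization of their proof, (A3) bounds the $L^2$ norm of the curves.

The second concerns the errors. Their Condition (A1) asks for a bounded density with bounded derivative that stays away from zero. This is possible only on a support of finite length, which we take to be an interval. The density then jumps at the endpoints, and the model is nonregular. The four error laws in their simulations are regular. A full answer must cover both kinds.

In fixed dimension, nonregular errors allow rates faster than $\sqrt n$ (Smith, 1994; Chernozhukov, 2005), and Lin et al.\ (2019) study optimal designs for them. There are related results for nonparametric boundary regression (Jirak et al., 2014), for $\rho$-estimators (Baraud et al., 2017), and for uniform errors in growing dimension (Yi and Neykov, 2024). Kao et al.\ (2024) and Compton and Valiant (2025) adapt to the error law, up to logarithms, when estimating one location parameter. Lower bounds over all bounded designs are known for sparse vectors in Gaussian noise (Cand\`es and Davenport, 2013; Arias-Castro et al., 2013). The sequential bound of the latter paper tests one coefficient at a time, an approach that loses a factor equal to the number of coefficients when the density has a jump.

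This article makes three contributions. First, we prove lower bounds for every error law in a class containing both kinds above, allowing each curve to depend on all earlier responses. Second, we match these bounds without logarithmic factors, in the ranges stated in Theorem~\ref{upper}, using estimators obtained from convex programs. For bounded curves, the rates show that sequential design gains a power of $m$. Third, we show that under (A1), with bounded nonsequential designs and nonrandom tuning, fixed quantile levels lose a power of $n$.

Section 2 introduces the error modulus and the estimator, and Section 3 states the theorems. Section 4 constructs the designs, Section 5 evaluates the rates, and Section 6 discusses their scope. The proofs are in the Appendix.

\section{Wavelet-based Composite Quantiles in the Tails}

\subsection{Some Background on Slopes and Error Laws}

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, ordered from coarse to fine. Write $\beta_{lk}=\int\beta_l\varphi_k$ and $\|\beta\|^2=\sum_{l,k}\beta_{lk}^2$. Euclidean norms are denoted by $|\cdot|$.

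For $h>0$, put $\bar h=\min(h,1/4)$ and
\begin{equation}\label{modulus}
I(h)=\int_{\bar h}^{1-\bar h}\left\{\frac{f(F^{-1}(\tau))}{\tau(1-\tau)}\right\}^2d\tau,\qquad \omega^2(h)=\frac{h}{I(h)}.
\end{equation}
The integral measures the information in the quantile levels between $\bar h$ and $1-\bar h$. As $h\to0$, it stays bounded for normal errors and grows like $1/h$ for uniform errors. The usual variance term $N/n$ will be replaced by $\omega^2(N/n)$.

\subsection{Model Estimation}

We set $x_i=0$ for the first $n_0=\lfloor n/3\rfloor$ observations, which gives a pilot sample from $F$. Let $\hat q_j$ be its empirical quantile at level $\tau_j=1/(1+e^{-j})$, $j\in\mathbb Z$. Define
\[
w_j=\frac1{\hat q_{j+1}-\hat q_{j-1}},\qquad K_h=\lfloor\log(1/\bar h)\rfloor,\qquad \hat I(h)=\sum_{|j|\le K_h}e^{-|j|}w_j^2 .
\]
If a required weight is infinite, we report $\hat\beta=0$.

Each later batch of $n'$ observations has the form $y_i=z_i^T\theta+\eps_i$, where the $z_i$ are vectors of independent random signs. With $\rho_\tau(y)=y\{\tau-1(y<0)\}$, we estimate $\theta$ by minimizing
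\begin{equation}\label{est}
\sum_{|j|\le K_h}w_j\sum_{i=1}^{n'}\rho_{\tau_j}(y_i-\hat q_j-z_i^T\theta)+\lambda_1\|\theta\|_1+\lambda_2\sum_l|\theta_l|,
\end{equation}
where $\theta_l$ is the group of coefficients of predictor $l$.

The penalty is that of Yu et al. The levels are equally spaced on the logit scale and reach tail probability of order $h$. Weighted composite losses have been studied by Bradic et al.\ (2011) and by Zhao and Xiao (2014), who noted super-efficiency for irregular densities. Geometrically spaced thresholds play a similar role in testing (Pensia et al., 2024).

\section{Asymptotics}

Fix $d>0$ and $\kappa\ge1$, and let $1\le s\le m$. We use two conditions.
\begin{enumerate}
\item[] {\bf B1.} The density $f$ is positive and locally Lipschitz on an open interval and vanishes outside it. Almost everywhere on this interval, $F(1-F)|f'|/f^2\le\kappa$. Also, $f(F^{-1}(1/2))\le\kappa$.
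\item[] {\bf B2.} At most $s$ of the slopes $\beta_1,\dots,\beta_m$ are nonzero, and $\sum_{l,k}k^{2d}\beta_{lk}^2\le1$. We call this class $\mathcal B$.
\end{enumerate}
The first inequality in (B1) is the condition of Cs\"org\H{o} and R\'ev\'esz (1978), and the second bounds the noise scale from below. For a suitable $\kappa$, (B1) covers the densities in (A1), every log-concave density, and the $t$, gamma and beta families. Condition (B2) is the wavelet form of Sobolev smoothness.

A design is \emph{sequential} if $x_i$ is a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed. It is \emph{nonsequential} if it depends on the seed alone, which includes fixed designs and i.i.d.\ random curves. We consider three classes.
\begin{enumerate}
\item[] $\D_1$: sequential designs with $n^{-1}\sum_iE_\beta\langle x_i,v\rangle^2\le\|v\|^2$ for all $v$ and all $\beta\in\mathcal B$.
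\item[] $\D_2$: nonsequential designs with $\|x_i\|\le1$.
\item[] $\D_3$: sequential designs with $\|x_i\|\le1$.
\end{enumerate}
The class $\D_1$ keeps the upper eigenvalue bound of (A2), and the other two keep (A3). Define
\begin{align*}
V_1(J)&=\omega^2(sJ/n), & V_2(J)&=mJ\,\omega^2(sJ/n),\\
V_3(J)&=sJ\,\omega^2(sJ/n), & V_4(J)&=mJ\,\omega^2(s/n).
\end{align*}
Let $J_a$ be the smallest integer $J\ge1$ with $V_a(J)\ge J^{-2d}$, and set
\[
r_1=J_1^{-2d},\qquad r_2=J_2^{-2d},\qquad r_3=J_3^{-2d}+J_4^{-2d}.
\]

\begin{thm}\label{lower}
Assume (B1) and let $a\in\{1,2,3\}$. There is $c=c(d,\kappa)>0$ such that, for all $n,m,s$, every design in $\D_a$ and every estimator, even one that knows $F$,
\[
\sup_{\beta\in\mathcal B}P_\beta\big(\|\hat\beta-\beta\|^2\ge c\,r_a\big)>0.4 .
\]
\end{thm}

\begin{thm}\label{upper}
Assume (B1), and let $a\in\{1,2,3\}$ and $\gamma\in(0,1)$. If $a=1$ or $2$, assume also that $J_a\ge\log m$. There is $C=C(d,\kappa,\gamma)$ such that the design in $\D_a$ and the estimator of Section 4 satisfy
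\[
\sup_{\beta\in\mathcal B}P_\beta\big(\|\hat\beta-\beta\|^2>C\,r_a\big)\le\gamma .
\]
Given $\kappa$, they use $F$ only through the integers $J_1,\dots,J_4$.
\end{thm}

In these ranges, $r_a$ is therefore the minimax rate over estimators and designs together, for each error law separately. The two terms of $r_3$ are the costs of estimating the active slopes and of finding them, and they are attained at different resolutions.

The next theorem concerns the original estimator. It minimizes
\begin{equation}\label{orig}
\sum_{k=1}^K\sum_{i=1}^n\rho_{\pi_k}(y_i-\alpha_k-\langle x_i,b\rangle)+\lambda_1\sum_{l,j}|b_{lj}|+\lambda_2\sum_l\|b_l\|
\end{equation}
over intercepts $\alpha_k$ and slopes $b_l$ in the span of the first $N$ wavelets.

\begin{thm}\label{fixed}
Assume (B1) and fix $\tau_*\in(0,1/2]$. Take any design in $\D_2$, any nonrandom $N$, $K$ and $\lambda_1,\lambda_2\ge0$, and any nonrandom levels $\pi_k\in[\tau_*,1-\tau_*]$. There are $c>0$ and $n_*$, depending only on $(d,\kappa,\tau_*)$, with the following property. If $n\ge n_*$, then for some $\beta\in\mathcal B$, with probability at least $1/3$, some minimizer of (\ref{orig}) satisfies
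\[
\|b-\beta\|^2\ge c\min\{1,(ms/n)^{d/(d+1)}\}.
\]
\end{thm}

\section{Implementations}

The constructions use two large constants $A$ and $J_0$, which depend only on $(d,\kappa,\gamma)$. If an integer $J_a$ required by the construction is at most $J_0$, the target rate is of constant order and we report $\hat\beta=0$.

\subsection{Nonsequential Designs}

For $\D_a$ with $a=1,2$, put $J=J_a$. After the pilot, take $n_0$ observations with
\[
x_{il}=\chi\sum_{k\le J}z_{ilk}\varphi_k,\qquad \chi=1\ \text{ for }\D_1,\qquad \chi=(mJ)^{-1/2}\ \text{ for }\D_2 .
\]
Then $\theta_{lk}=\chi\beta_{lk}$. Minimize (\ref{est}) with
\[
h=AsJ/n,\qquad \lambda_2=A^{1/4}\{n_0J\hat I(h)\}^{1/2},\qquad 0\le\lambda_1\le\lambda_2/\sqrt J .
\]
Report $\hat\beta_{lk}=\hat\theta_{lk}/\chi$ for $k\le J$, and zero otherwise.

\subsection{A Sequential Design}

For $\D_3$, we first reduce the list of predictors by repeated halving. This follows the bisection idea of Malloy and Nowak (2014), with random projections added to handle curves. Screening is skipped if $m\le2s$. Otherwise, let $M=\lceil\log_2(m/2s)\rceil$ and pad the list to length $2^{M+1}s$ with fictitious predictors whose slopes are zero. For $k=1,\dots,M$, do the following.
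\begin{enumerate}
\item Split the list into $4s$ equal cells. The first $J_4$ wavelets of the predictors in a cell span a space of dimension $H_k=2^{M-k}J_4$. Draw a uniformly random orthonormal pair in each of these spaces, and call the resulting vectors $\phi_1,\dots,\phi_{8s}$.
\item Take $n_k=\lfloor n_0/(2k^2)\rfloor$ observations with $x_i=(8s)^{-1/2}\sum_jz_{ij}\phi_j$, so that $\theta_j=(8s)^{-1/2}\langle\phi_j,\beta\rangle$. Minimize (\ref{est}) without penalty at $h_k=Ak^6s/n$. Choose the lexicographically smallest minimizer, or zero if the set of minimizers is unbounded.
\item Keep the $2s$ cells whose pairs of estimates have the largest norms.
\end{enumerate}
At most $2s$ predictors remain. Apply the $\D_2$ design of Section 4.1 to these alone, with $n_0$ new observations, $J=J_3$, $h=AsJ_3/n$ and no penalty. Estimate the other slopes by zero.

\subsection{Selection of Tuning Parameters}

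Up to a constant, the lowest level $h$ in the final fit is the number of active coefficients divided by $n$, whatever the error law. The weights $w_j$ decide how much the extreme levels count. Both the weights and $\lambda_2$ are computed from the pilot, so no density estimate is needed.

\section{Examples}

Under (A1), $\omega^2(h)\asymp h^2$ as $h\to0$. For the normal, normal mixture, $t_3$ and Cauchy errors simulated by Yu et al., $\omega^2(h)\asymp h$. Table~\ref{tab} gives the resulting rates.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
& Errors as in (A1) & Normal, mixture, $t_3$, Cauchy\\ \hline
$r_1$ & $(s/n)^{\frac{2d}{d+1}}$ & $(s/n)^{\frac{2d}{2d+1}}$\\
$r_2$ & $(ms^2/n^2)^{\frac{2d}{2d+3}}$ & $(ms/n)^{\frac{d}{d+1}}$\\
$r_3$ & $(s^3/n^2)^{\frac{2d}{2d+3}}+(ms^2/n^2)^{\frac{2d}{2d+1}}$ & $(s^2/n)^{\frac{d}{d+1}}+(ms/n)^{\frac{2d}{2d+1}}$\\ \hline
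\end{tabular}
\caption{Orders of $r_1,r_2,r_3$. Each entry is to be truncated at one.}\label{tab}
\end{table}

Suppose that $m$ is fixed. With a bounded Gram operator, the rate $n^{-2d/(2d+1)}$ is optimal for the simulated laws. Under (A1) itself, the variance term $N/n$ improves to $(N/n)^2$. With bounded curves, $n^{-2d/(2d+1)}$ is out of reach for the simulated laws. Under (A1), the best rate $n^{-4d/(2d+3)}$ beats it exactly when $d>1/2$.

Other laws give other rates. Still with $m$ fixed, gamma errors of shape $\nu<2$ have $\omega^2(h)\asymp h^{2/\nu}$, so
\[
r_1\asymp n^{-2d/(\nu d+1)},\qquad r_2\asymp r_3\asymp n^{-4d/\{\nu(2d+1)+2\}}.
\]
The first exponent is familiar from boundary regression (Jirak et al., 2014). At $\nu=2$, the rates are the regular ones with $n$ replaced by $n\log n$.

Now let $s=1$ and let $m$ grow, under (A1) and with bounded curves. A sequential design keeps the one-predictor rate if and only if $m=O(n^{4/(2d+3)})$. In that range, every nonsequential design loses a factor of order at least $m^{2d/(2d+3)}$.

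\section{Discussion}

The best attainable rate in model (\ref{model}) depends on the error law only through (\ref{modulus}), and $O(\log n)$ weighted quantile levels suffice to reach it. The lower bounds apply to observational curves in the stated classes. They remain valid if scalar covariates are added or the curves are seen only on a grid.

The upper bounds use designed curves, including a pilot of zero curves, and take $s$ and the resolutions as given. They do not describe the risk under a prescribed covariance, or the cost of discrete observation studied by Yan and Yao (2026). We have not determined the exact rate for $\D_1$ and $\D_2$ when $J_a<\log m$. In that range, Theorem~\ref{lower} already rules out errors of smaller order than $(\log m)^{-2d}$.

\section{Appendix}

\subsection{Preliminaries}

Constants $c,C>0$ depend only on $d$ and $\kappa$ unless stated otherwise. Put $\kappa_1=\kappa+1$ and $\sigma=F(1-F)/f$. Since $\sigma'=1-2F-F(1-F)f'/f^2$, Condition (B1) gives
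\[
|\sigma'|\le\kappa_1,\qquad |(\log f)'|\le\kappa/\sigma .
\]
Let $Q(v)=F^{-1}(1/(1+e^{-v}))$, so that $\eps=Q(L)$ with $L$ standard logistic. Then $Q'=\sigma\circ Q$ and $(\log Q')'=\sigma'\circ Q$. Hence $\log Q'$ is $\kappa_1$-Lipschitz, $Q'(0)\ge1/(4\kappa)$, and $f(Q(v))\asymp e^{-|v|}/Q'(v)$.

The number $k_h=\log\{(1-\bar h)/\bar h\}$ exceeds one and lies within one of $K_h$. Therefore
\begin{equation}\label{sum}
I(h)=E[Q'(L)^{-2};\,|L|\le k_h]\asymp\sum_{|j|\le K_h}e^{-|j|}Q'(j)^{-2}.
\end{equation}
The function $I$ is nonincreasing, and consecutive terms of the sum have bounded ratios. It follows that, for $\Lambda\ge1$,
\begin{gather}
\Lambda\omega^2(h)\le\omega^2(\Lambda h)\le C\Lambda^C\omega^2(h),\qquad \omega^2(h)\ge c\min(h,1)^C,\label{doubling}\\
\bar h\,Q'(v)^{-2}\le CI(h)\quad\text{for }|v|\le K_h+1.\label{scale}
\end{gather}

The divergence between two shifts of $f$ can be infinite. The following lemma supplies a substitute.

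\begin{lem}\label{kl}
For each $h>0$ there is a density $g_h$ such that, for all real $z$,
\[
\KL\{f(\cdot-z)\,\|\,g_h\}\le Ch\{1+z^4/\omega^4(h)\}.
\]
\end{lem}

\begin{proof}
Put $t=\omega(h)$, $W=\min(1,t^2/\sigma^2)$ and $G=EW(\eps)$. Then $G\le1$ and $G\le t^2I(h)+2\bar h\le3h$. With $p_t$ the Cauchy density of scale $t$, define
\[
g_h=(1-G/2)f+\tfrac12(Wf)*p_t .
\]
We must bound $E\log\{f(\eps)/g_h(\eps+z)\}$. Let $T=t+|z|$ and $\mathcal A=\{\sigma\ge2\kappa_1T\}$, and note that
\begin{equation}\label{bad}
P\{\sigma(\eps)<4\kappa_1T\}+E\min\{1,T^2/\sigma^2(\eps)\}\le C(T/t)^2h .
\end{equation}
For $y$ in the support, let $U_y$ be the interval of radius $\sigma(y)/(2\kappa_1)$ about $y$. There $\sigma$ stays between $\sigma(y)/2$ and $3\sigma(y)/2$. The interval lies inside the support, because $\log\{F/(1-F)\}$ has derivative $1/\sigma$ and so cannot diverge on it. Moreover, $|(\log f)'|\le2\kappa/\sigma(y)$ on $U_y$.

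For $y\in\mathcal A$, the quantity $\Delta=\log\{f(y+z)/f(y)\}$ thus satisfies $|\Delta|\le2\kappa T/\sigma(y)\le1$, so $-\Delta\le1-e^\Delta+\Delta^2$. Using $g_h\ge(1-G/2)f$, the contribution of $\mathcal A$ is at most
\[
G+P(\eps\in\mathcal A)-P(\eps-z\in\mathcal A)+E[\Delta^2;\eps\in\mathcal A].
\]
If $\sigma(y)\ge4\kappa_1T$, then $y-z\in\mathcal A$. By (\ref{bad}), the display is at most $C(T/t)^2h$.

For $y\notin\mathcal A$, restrict the convolution to $y'\in U_y$. There $W(y')\ge ct^2/T^2$, $f(y')\ge cf(y)$ and $p_t(y+z-y')\ge ct/T^2$. Hence $g_h(y+z)\ge cf(y)\sigma(y)t^3/T^4$, and
\[
\log\frac{f(y)}{g_h(y+z)}\le C+4\log(T/t)+\log_+\frac t{\sigma(y)} .
\]
By (\ref{bad}), the first two terms contribute at most $C(T/t)^4h$. For the last term, use $\log_+u\le u^2$. The event $|L|\le k_h$ contributes at most $t^2I(h)=h$. On $L>k_h$,
\[
\log_+\{t/Q'(L)\}\le t^2Q'(k_h)^{-2}+\kappa_1(L-k_h),
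\]
which contributes at most $Ch$ by (\ref{scale}). The left tail is treated in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Take $D$ disjoint, nonempty, finite sets of basis elements $(l,k)$, called blocks. Independently for each block $b$, let $\eta_b$ be a uniformly chosen basis element of that block, multiplied by an independent uniform variable on $[-\mu,\mu]$. Put $\beta=\sum_b\eta_b$. Let $\eta_b'$ be independent copies that play no part in generating the data.

\begin{lem}\label{decoy}
There is $c_0>0$ with the following property. If a sequential design satisfies
\begin{equation}\label{energy}
E\sum_{i=1}^n\sum_{b=1}^D\langle x_i,\eta_b'\rangle^2\le n\,\omega^2(c_0D/n),
\end{equation}
then every estimator has $P(\|\hat\beta-\beta\|^2\ge10^{-6}D\mu^2)\ge0.41$.
\end{lem}

\begin{proof}
Put $h=c_0D/n$ and $t=\omega(h)$. Draw independent fair bits $B_b$, and label the two candidates by $u_{b,B_b}=\eta_b$ and $u_{b,1-B_b}=\eta_b'$. The array $(u_{b0},u_{b1})_b$ is independent of the bits. We compare $P$ with a law under which the bits cannot be guessed.

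\emph{Step 1: the comparison law.} Say that block $b$ opens at the first time $i$ at which
\[
\max_{a=0,1}\sum_{j\le i}\langle x_j,u_{ba}\rangle^2>100nt^2/D .
\]
This is decided before $y_i$ is drawn. Let $\mathcal C_i$ be the set of blocks that have not opened by time $i$, and put
\[
t_i^2=\sum_{b\in\mathcal C_i}\sum_{a=0,1}\langle x_i,u_{ba}\rangle^2,\qquad h_i=h(1+t_i^2/t^2).
\]
Then $\sum_it_i^2\le200nt^2$, so $\sum_ih_i\le201nh$. By (\ref{doubling}), $\omega(h_i)\ge t_i$.

Under $\tilde P$, the candidates, bits and seed have the same law as under $P$, and the same design rule is used. The response $y_i$ is
\begin{equation}\label{center}
\sum_{b\notin\mathcal C_i}\langle x_i,u_{b,B_b}\rangle+\sum_{b\in\mathcal C_i}\langle x_i,u_{b0}+u_{b1}\rangle
\end{equation}
plus a fresh error with density $g_{h_i}$.

\emph{Step 2: the divergence.} The center (\ref{center}) exceeds $\langle x_i,\beta\rangle$ by $Z_i=\sum_{b\in\mathcal C_i}\langle x_i,\eta_b'\rangle$. Under $P$, the signs of the $\eta_b'$ affect none of $x_i$, $\mathcal C_i$ and $t_i$. Conditionally on everything but these signs, $Z_i$ is a Rademacher sum with fourth moment at most $3t_i^4$. The chain rule and Lemma~\ref{kl} give
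\[
\KL(P\|\tilde P)\le C\sum_iE_P\big[h_i\{1+Z_i^4/\omega^4(h_i)\}\big]\le Cnh=Cc_0D .
\]

\emph{Step 3: guessing the bits.} When block $b$ opens, guess that $B_b$ is the label that crossed the threshold. If it never opens, guess the label of the candidate nearer to $\hat\beta_{[b]}$, the projection of $\hat\beta$ on the block. Break ties in favor of zero.

Under $\tilde P$, each guess is made before the corresponding bit has had any effect on the data. The number $X$ of correct guesses is therefore binomial with parameters $D$ and $1/2$. By the variational formula for the divergence and Hoeffding's lemma,
\[
\lambda(E_PX-D/2)\le\KL(P\|\tilde P)+\lambda^2D/8\qquad\text{for all }\lambda>0.
\]
Hence $E_PX\le0.51D$ if $c_0$ is small.

A wrong guess in block $b$ implies one of the events
\[
\sum_i\langle x_i,\eta_b'\rangle^2>\frac{100nt^2}{D},\qquad \|\eta_b-\eta_b'\|\le\frac{\mu}{100},\qquad \|\hat\beta_{[b]}-\eta_b\|\ge\frac{\mu}{200}.
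\]
The expected number of blocks of the first kind is at most $D/100$, by (\ref{energy}) and Markov's inequality. The second event has probability at most $1/100$. The expected number of blocks of the third kind is thus at least $0.47D$. That number is then at least $D/10$ with probability at least $0.37/0.9>0.41$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $J\ge1$. All blocks below use wavelets with $k\le J$, and each prior has at most $s$ active predictors. The prior therefore lies in $\mathcal B$ if $D\mu^2\le J^{-2d}$.

First take the $D=sJ$ singleton blocks of a set $S$ of $s$ predictors. The left side of (\ref{energy}) is at most $nD\mu^2$ for $\D_1$, and at most $n\mu^2$ for $\D_3$. For $\D_2$, let $S$ consist of the predictors with the smallest values of $\sum_iE\|x_{il}\|^2$, which do not depend on $\beta$. The left side is then at most $n\mu^2s/m$.

For $\D_3$, take also $D=s$ blocks, each made of the first $J$ wavelets of $\lfloor m/s\rfloor$ predictors. Since the $\eta_b'$ are independent of the design, the left side of (\ref{energy}) is at most $n\mu^2/(J\lfloor m/s\rfloor)$.

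By (\ref{doubling}), these four cases allow $D\mu^2=c\min\{V_a(J),J^{-2d}\}$ with $a=1,3,2,4$, respectively. Set $J=J_a$ and apply Lemma~\ref{decoy}. For $\D_3$, use the larger of the two bounds.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\mathcal E$ be the event that $|Q^{-1}(\hat q_j)-j|\le1/4$ for all $|j|\le\log(n/A)+1$. Failure at $j$ requires a binomial count with mean of order $ne^{-|j|}$ to deviate by a fixed fraction of its mean. By Chebyshev's inequality,
\[
P(\mathcal E^c)\le C\sum_je^{|j|}/n\le C/A .
\]
We condition on a pilot in $\mathcal E$. Then $w_j\asymp1/Q'(j)$, and by (\ref{sum}), $\hat I(h)\asymp I(h)$ for $A/n\le h\le1/4$.

\begin{lem}\label{fit}
Let $A/n\le h\le1/4$. In each of the following cases, all minimizers of (\ref{est}) satisfy $|\hat\theta-\theta|\le\omega(h)$, except with the stated probability.

(a) The dimension is $D$ and there is no penalty. The probability is at most $C\{D/(n'h)\}^{1/2}$.

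(b) There are $m$ groups of size $J\ge\log m$, at most $s$ of them nonzero, with $\lambda_2=A^{1/4}\{n'J\hat I(h)\}^{1/2}$ and $0\le\lambda_1\le\lambda_2/\sqrt J$. With $D=sJ$, the probability is at most $CA^{-1/4}+CA^{1/4}\{D/(n'h)\}^{1/2}$.
\end{lem}

\begin{proof}
We use a cone and contraction argument of the kind in Belloni and Chernozhukov (2011). Write $I=I(h)$ and
\[
\rho(y)=\sum_{|j|\le K_h}w_j\rho_{\tau_j}(y-\hat q_j),\qquad \psi(y)=\sum_{|j|\le K_h}w_j\{\tau_j-1(y<\hat q_j)\}.
\]
By (\ref{scale}), there is $c_1\le1$ such that $r=c_1\omega(h)$ satisfies
\[
[\hat q_j-r,\hat q_j+r]\subset[Q(j-\tfrac12),Q(j+\tfrac12)]\qquad\text{for }|j|\le K_h .
\]

\emph{Step 1: variance and curvature.} Let $|u|\le r$. The $j$th bracket in $\psi(\eps+u)$ is bounded in absolute value by $e^{-|j|}+1(|L|\ge|j|-\frac12)$. The product of two such bounds has mean at most
\[
Ce^{-\max(|j|,|j'|)}=Ce^{-|j|/2}e^{-|j'|/2}e^{-\left||j|-|j'|\right|/2}.
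\]
The last factor has bounded row sums, so
\begin{equation}\label{var}
E\psi(\eps+u)^2\le C\sum_{|j|\le K_h}e^{-|j|}w_j^2\le CI .
\end{equation}
The remainder $R(y,u)=\rho(y-u)-\rho(y)+u\psi(y)$ is nonnegative and convex in $u$, and vanishes at $u=0$. Since $f\asymp e^{-|j|}w_j$ within $r$ of $\hat q_j$,
\[
ER(\eps,u)=\sum_jw_j\int_0^u\{F(\hat q_j+v)-F(\hat q_j)\}\,dv\ge cIu^2\qquad(|u|\le r).
\]
Let $\bar R\le R$ be obtained by truncating $u$ to $[-r,r]$. It is Lipschitz in $u$ with constant $\ell(y)=\psi(y+r)-\psi(y-r)$, and $E\ell(\eps)^2\le CI$ by (\ref{var}). A Rademacher sum $Z$ of variance one has $E\min(Z^2,1)\ge EZ^2-EZ^4/4\ge1/4$. Hence
\begin{equation}\label{curv}
E\bar R(\eps_i,z_i^T\delta)\ge cIr^2\qquad\text{for }|\delta|=r .
\end{equation}

\emph{Step 2: localization.} Let $\Phi(\delta)$ be the objective at $\theta+\delta$ minus its value at $\theta$. If some minimizer is farther than $r$ from $\theta$, convexity gives a $\delta$ with $|\delta|=r$ and $\Phi(\delta)\le0$. In case (a), let $\mathcal T$ be the sphere of radius $r$.

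In case (b), the sub-Gaussian maximal inequality gives $E\max_l|\sum_ia_iz_{il}|\le C|a|\sqrt J$ for every fixed vector $a$. By (\ref{var}) and Markov's inequality, $\max_l|\sum_i\psi(\eps_i)z_{il}|\le\lambda_2/2$ except with probability $CA^{-1/4}$. With $S$ the set of active groups, the penalty changes by at least
\[
\lambda_2\sum_{l\notin S}|\delta_l|-2\lambda_2\sum_{l\in S}|\delta_l|.
\]
So $\Phi(\delta)\le0$ forces $\sum_l|\delta_l|\le6\sqrt s\,|\delta|$. Let $\mathcal T$ be the part of the sphere on which this holds. In both cases,
\begin{equation}\label{width}
E\sup_{\delta\in\mathcal T}\Big|\sum_ia_iz_i^T\delta\Big|\le Cr|a|\sqrt D .
\end{equation}

\emph{Step 3: uniform deviation.} The contraction inequality states that applying 1-Lipschitz maps vanishing at zero to the terms of a Rademacher sum at most doubles its expected absolute supremum (Ledoux and Talagrand, 1991, Theorem 4.12). Symmetrize, contract, and apply (\ref{width}) with $a_i=\pm\ell(\eps_i)$ and with $a_i=\psi(\eps_i)$. This shows that
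\[
\Xi=\sup_{\delta\in\mathcal T}\Big|\sum_i\{\bar R(\eps_i,z_i^T\delta)-E\bar R(\eps_i,z_i^T\delta)-\psi(\eps_i)z_i^T\delta\}\Big|
\]
has mean at most $Cr(n'ID)^{1/2}$. By (\ref{curv}), on $\mathcal T$ we have
\[
\Phi(\delta)\ge cn'Ir^2-\Xi-2\lambda_2\sqrt s\,r .
\]
Since $Ir^2=c_1^2h$, Markov's inequality for $\Xi+2\lambda_2\sqrt s\,r$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We choose $A$ first, to make the failure probabilities below small, and then $J_0\ge4$. Constants in the error bounds may depend on both. If a required $J_a$ is at most $J_0$, the zero estimator has squared error at most $1\le J_0^{2d}J_a^{-2d}$. Otherwise, (\ref{doubling}) gives
\begin{equation}\label{balance}
V_a(J_a)\le CV_a(J_a-1)\le CJ_a^{-2d}.
\end{equation}
For $a\le3$ and $J_0$ large, (\ref{balance}) and the last inequality in (\ref{doubling}) imply $AsJ_a/n\le1/4$. For $a=4$, they imply that $s/n$ is small and $m\le(n/s)^C$. Then $M\le C\log(n/s)$, so every $h_k\le1/4$ and every $n_k\ge cn/k^2$. Lemma~\ref{fit} thus applies at all levels used.

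For $\D_1$ and $\D_2$, Lemma~\ref{fit}(b) shows that, except with probability $CA^{-1/4}$,
\[
\|\hat\beta-\beta\|^2\le\chi^{-2}\omega^2(AsJ_a/n)+J_a^{-2d}\le CV_a(J_a)+J_a^{-2d}\le Cr_a .
\]

For $\D_3$, consider stage $k$ of the screening, conditionally on the past. Call it successful if all minimizers lie within $\omega_k=\omega(h_k)$ of $\theta$. By Lemma~\ref{fit}(a), it fails with probability at most $CA^{-1/2}k^{-2}$. The unpenalized problem and the lexicographic rule are translation equivariant. Hence the success event, and on it the error $\hat\theta-\theta$, depend only on the $(z_i,\eps_i)$ of this stage. In particular, they are independent of the random pairs.

At least $s$ of the $2s$ retained cells contain no active predictor. On success, one of them has an estimated pair of squared norm at most $\omega_k^2/s$. So does every discarded cell.

Suppose that the projection of $\beta$ on a cell's space has norm $\zeta>0$. The cell's true pair is $\zeta/\sqrt{8s}$ times two coordinates of a uniform point on the unit sphere of $\mathbb R^{H_k}$. These coordinates have density
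\[
\frac{H_k-2}{2\pi}(1-|u|^2)^{(H_k-4)/2}\le\frac{H_k}{2\pi}.
\]
Given the error, the cell can be discarded only if they fall in a certain disc of area $8\pi\omega_k^2/\zeta^2$. The probability that the stage succeeds and discards this cell is therefore at most $4H_k\omega_k^2/\zeta^2$.

At most $s$ cells have $\zeta>0$, and $sH_k\le2^{-k}mJ_4$. The expected sum of $\zeta^2$ over all cells discarded in successful stages is thus at most
\[
4mJ_4\sum_k2^{-k}\omega^2(Ak^6s/n)\le CV_4(J_4)\sum_k2^{-k}k^C\le CJ_4^{-2d},
\]
by (\ref{doubling}) and (\ref{balance}). Markov's inequality bounds this sum by $CJ_4^{-2d}/\gamma$, except with probability $\gamma/2$.

The coefficients of the discarded predictors beyond $J_4$ add at most $J_4^{-2d}$ to the squared error. By Lemma~\ref{fit}(a), the remaining slopes are estimated with squared error at most
\[
2sJ_3\,\omega^2(AsJ_3/n)+J_3^{-2d}\le CJ_3^{-2d},
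\]
except with probability $CA^{-1/2}$. Adding these bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{fixed}}

\begin{proof}
Let $k_*=\log\{(1-\tau_*)/\tau_*\}$. Let $\tilde Q$ equal $Q$ on $[-k_*-2,k_*+2]$ and continue it along its tangent lines. Couple $\eps_i=Q(L_i)$ with $\tilde\eps_i=\tilde Q(L_i)$, using the same design.

The law of $\tilde\eps_i$ satisfies (B1) with $\kappa+2$. Also $\tilde Q'\ge c_2$ for some $c_2=c_2(\kappa,\tau_*)>0$, so its modulus satisfies $\tilde\omega^2(h)\ge c_2^2h$. By Theorem~\ref{lower}, for some $\beta\in\mathcal B$, a measurably chosen minimizer of (\ref{orig}) for the modified data has squared error at least
\[
\delta^2=c\min\{1,(ms/n)^{d/(d+1)}\}
\]
with probability greater than $0.4$. Decrease $c$ so that $\delta\le c_2/3$.

For $n\ge n_*$, with probability at least $0.95$, all sample quantiles of the $L_i$ at levels in $[\tau_*,1-\tau_*]$ lie in $[-k_*-1,k_*+1]$. Suppose that this holds, and that every minimizer for the original data has $\|b-\beta\|<\delta$.

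At such a minimizer, $\alpha_k$ is a sample quantile of $\eps_i-\langle x_i,b-\beta\rangle$. Since $\|x_i\|\le1$, every threshold $\alpha_k+\langle x_i,b-\beta\rangle$ lies within $2\delta$ of $[Q(-k_*-1),Q(k_*+1)]$. It therefore lies strictly between $Q(-k_*-2)$ and $Q(k_*+2)$. Whenever $\eps_i\ne\tilde\eps_i$, both errors are on the same side of all these thresholds.

The two objectives thus differ by a constant on a neighborhood of the compact set of original minimizers. By convexity, they have the same minimizers, and the modified estimator has error less than $\delta$. Hence the probability that all original minimizers have error less than $\delta$ is at most $0.6+0.05<2/3$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arias-Castro, E., Cand\`es, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. {\it IEEE Trans. Inform. Theory} 59.

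Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. {\it Ann. Statist.} 39.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. {\it J. R. Stat. Soc. B} 73.

Cand\`es, E. J. and Davenport, M. A. (2013). How well can we estimate a sparse vector? {\it Appl. Comput. Harmon. Anal.} 34.

Chernozhukov, V. (2005). Extremal quantile regression. {\it Ann. Statist.} 33.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. {\it Ann. Statist.} 6.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

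Jirak, M., Meister, A. and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} 42.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. {\it Conference on Learning Theory}.

Kato, K. (2012). Estimation in functional linear quantile regression. {\it Ann. Statist.} 40.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for nonregular models. {\it Ann. Statist.} 47.

Malloy, M. L. and Nowak, R. D. (2014). Near-optimal adaptive compressed sensing. {\it IEEE Trans. Inform. Theory} 60.

Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. {\it IEEE Trans. Inform. Theory} 70.

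Smith, R. L. (1994). Nonregular regression. {\it Biometrika} 81.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. {\it Bernoulli} 30.

Yu, D., Zhang, L., Mizera, I., Jiang, B. and Kong, L. (2017). Sparse wavelet estimation in quantile regression with multiple functional predictors. arXiv:1706.02353.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. {\it Econometric Theory} 30.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. {\it Ann. Statist.} 36.

\endgroup
\end{document}
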